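# Upper and Lower Bounds on the Size of Disjunctions for a Bilinear Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many terms a disjunction needs in order to prove a strict linear inequality that is valid for the $\epsilon$-feasible solutions of a bounded continuous bilinear set. The two blocks of variables have fixed sizes $n\le m$, and $\epsilon$ tends to zero. Discretizing the smaller block uses $O(\epsilon^{-n})$ terms. We show that this exponent is never optimal. A disjunction adapted to the inequality needs only $O(\epsilon^{-\bar\theta})$ terms, where $\bar\theta=m\big(1-(\frac{m}{m+1})^n\big)$, and it can be found by solving that many linear programs. For $n=m$, the exponent is below $(1-1/e)n$. This bound counts terms and linear programs, not total running time. In the other direction, the worst-case exponent exceeds $n/2$ whenever $m>n$, and it is at least $n\big(1-O((n/m)^{1/3})\big)$. Hence, its ratio to $n$ tends to one if and only if $m/n\to\infty$. The lower bounds apply to spatial branch-and-bound with any branching rule and any convex relaxation of the bilinear equations. Under the Strong Exponential Time Hypothesis, the last one also applies to running time.

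**Keywords:** Bilinear programming, Disjunctive programming, Convexification, Spatial branch-and-bound, Oracle complexity

## 1 Introduction

We consider a continuous bilinear set whose variables have been scaled to the unit box:

$$\left\{(x,y)\in[0,1]^n\times[0,1]^m \;\middle|\; f_\iota^\top x+g_\iota^\top y+x^\top A_\iota y+b_\iota\le 0,\ \iota\in[p]\right\}. \tag{1}$$

The matrices $A_\iota$ and their number are arbitrary. We assume that $1\le n\le m$ and treat both dimensions as fixed.

Disjunctive programming (Balas, 1998) is a standard way to convexify (1). One introduces a matrix $W$ that stands for $xy^\top$, covers the solutions of $W=xy^\top$ by finitely many convex sets, and derives inequalities that hold on each of them. Saxena et al. (2010) develop this approach for quadratic constraints, and Fampa and Lee (2021) adapt it to bilinear ones. Rahimian and Mehrotra (2021) prove that repeated use of such disjunctions leads, in the limit, to a set between the convex hull of the feasible solutions and that of the $\epsilon$-feasible solutions. Their analysis rests on one large disjunction with on the order of $\epsilon^{-nm}$ terms. This raises the question of how large a disjunction has to be.

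Smaller disjunctions come from grids. One can discretize one factor of every product with step $\epsilon$, or both factors with step $\sqrt\epsilon$, and apply the envelopes of McCormick (1976) on each cell; see Dey and Gupte (2015) and Beach et al. (2022, 2023). This gives $O(\epsilon^{-n})$ or $O(\epsilon^{-(n+m)/2})$ terms. To our knowledge, $n$ is the best exponent previously available for (1). For a single bilinear objective over a polytope, the method of Vavasis (1992) needs only $O(\epsilon^{-n/2})$ convex subproblems. The corresponding question for mixed-integer sets has been studied in detail (Doignon, 1973; Dash et al., 2014; Basu, 2021).

In this paper, we show that neither $n$ nor $n/2$ is the right exponent in general. We give a procedure that improves on the exponent $n$ for every $n$ and $m$, and does so by a constant factor when the blocks have comparable sizes. It separates a sparse family of flats first, and then uses the resulting cuts to locate the few boxes that remain. We also construct instances on which the exponent exceeds $n/2$ as soon as $m>n$, and approaches $n$ as $m/n$ grows.

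The lower bounds use several known tools. Counting points whose midpoints cannot be removed is a standard argument (Kaibel and Weltge, 2015; Dadush and Tiwari, 2020; Lubin et al., 2022). Our first construction adapts the winding of vertical curves in the Heisenberg group (Kozhevnikov, 2015; Antonelli and Young, 2024). Our second stores discrete variables in the digits of a continuous one, as Matsui (1996) does for a single product. It also uses a known low-rank approximation of the order relation (see Alon et al., 2013).

The remaining sections are arranged as follows. Section 2 defines the exponent and states the main result. Section 3 proves the upper bound, and Section 4 proves the lower bounds. Section 5 discusses what remains open.

**Notation and Definitions:** We write $[d]=\{1,\dots,d\}$. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector or a matrix. A box is a product of closed intervals. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $n$ and $m$, unless they are called absolute. Throughout, $0<\epsilon\le1$.

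## 2 Lifted Formulation and Main Result

Let $D=n+m+nm$ and $z=(x,y,W)\in\mathbb R^D$. Define

$$\varphi(x,y):=(x,y,xy^\top),\qquad \mathcal M:=\varphi\big([0,1]^n\times[0,1]^m\big).$$

Replacing $x^\top A_\iota y$ by a linear function of $W$ turns the constraints of (1) into a polytope $\mathcal K\subseteq[0,1]^D$. More generally, we allow any nonempty compact convex set $\mathcal K\subseteq[0,1]^D$. It may be the projection of a polytope with further variables, which covers variables that appear only linearly. The feasible and the $\epsilon$-feasible solutions are

$$\mathcal F:=\mathcal K\cap\mathcal M,\qquad \mathcal F^\epsilon:=\{z\in\mathcal K \mid \|W-xy^\top\|_\infty\le\epsilon\}.$$

We call $\mathcal K$ *$\epsilon$-infeasible* if $\mathcal F^\epsilon=\emptyset$.

A *disjunction* is a finite family of convex subsets of $\mathbb R^D$, called *terms*, whose union contains $\mathcal M$. It *refutes* $\mathcal K$ if no term meets $\mathcal K$. Proving an inequality is a case of refutation. Indeed, $c^\top z<c_0$ holds on $\mathcal F^\epsilon$ exactly when $\mathcal K\cap\{c^\top z\ge c_0\}$ has no $\epsilon$-feasible point. A disjunction refutes that set exactly when the inequality holds on the intersection of $\mathcal K$ with every term.

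Let $N_{n,m}(\epsilon)$ be the least $N$ such that every $\epsilon$-infeasible $\mathcal K$ is refuted by a disjunction with at most $N$ terms. The disjunction may depend on $\mathcal K$. We study

$$\theta(n,m):=\limsup_{\epsilon\to0}\frac{\log N_{n,m}(\epsilon)}{\log(1/\epsilon)}.$$

We also count the convex programs that are solved over $\mathcal K$. An *oracle call* specifies a convex function $f:\mathbb R^D\to\mathbb R$. The answer is a minimizer $z^*$ of $f$ over $\mathcal K$, together with a subgradient $g\in\partial f(z^*)$ such that $g^\top(z-z^*)\ge0$ on $\mathcal K$. An algorithm that accesses $\mathcal K$ only in this way must return a point of $\mathcal F^\epsilon$ or correctly report that $\mathcal F=\emptyset$. Let $\theta'(n,m)$ be defined like $\theta(n,m)$, using the worst-case number of calls of the best deterministic algorithm.

**Theorem 1.** *There are absolute constants $\kappa_0,C>0$ such that, for all $1\le n\le m$,*

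1. $\theta(n,m)\le\bar\theta(n,m):=m\big(1-(\tfrac m{m+1})^n\big)$,
2. $\theta(n,m)\ge \tfrac n2+\kappa_0\min\{n,m-n\}$,
3. $\theta(n,m)\ge n\big(1-C(n/m)^{1/3}\big)$.

*The same three bounds hold for $\theta'(n,m)$.*

Since $(\frac m{m+1})^n>e^{-n/m}$, and $1-e^{-u}\le u-u^2/3$ for $u\in[0,1]$, Theorem 1 gives

$$\frac n{3m}\ \le\ 1-\frac{\theta(n,m)}n\ \le\ C\Big(\frac nm\Big)^{1/3}.$$

Thus, the exponent of the grid can always be improved, and the relative improvement vanishes exactly when $m/n\to\infty$. We also obtain $\theta(1,1)=1/2$ and $n/2\le\theta(n,n)<(1-1/e)n$. The three parts follow from Theorems 2, 3, and 4, respectively.

## 3 An Adaptive Disjunction

In this section, we prove the following result.

**Theorem 2.** *For every $\mathcal K$ and $\epsilon$, Algorithm 1 makes at most*

$$\bar N:=(n+1)(3n)^n\,2^m\,(4n/\epsilon)^{\bar\theta(n,m)}$$

*oracle calls. It returns either a point of $\mathcal F^\epsilon$ or a disjunction of at most $\bar N$ halfspaces that refutes $\mathcal K$. If $\mathcal K$ is given as the projection of a polytope, each call is a linear program.*

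### 3.1 Separating a Box

A *cut* is an affine function $\psi$ on $\mathbb R^D$ that is $1$-Lipschitz for $\|\cdot\|_\infty$ and satisfies $\psi>\epsilon/4$ on $\mathcal K$.

**Lemma 1.** *Let $X\subseteq[0,1]^n$ and $Y\subseteq[0,1]^m$ be boxes with sides at most $a$ and $b$, respectively, where $ab\le\epsilon$. One oracle call yields either a point of $\mathcal F^\epsilon$ or a cut $\psi$ with $\psi\le0$ on $\varphi(X\times Y)$.*

*Proof.* Let $\mathcal C=\operatorname{conv}\varphi(X\times Y)$. This is a polytope because $\varphi$ is affine in each block. At a point of $\mathcal C$, the matrix $W-xy^\top$ is the cross-covariance of a distribution on $X\times Y$. Hence, its entries are at most $ab/4\le\epsilon/4$ in absolute value.

Call the oracle with $f(z)=\min_{z'\in\mathcal C}\|z-z'\|_\infty$. The map $z\mapsto W-xy^\top$ is $3$-Lipschitz on $[0,1]^D$. Therefore, $f(z^*)\le\epsilon/4$ implies $z^*\in\mathcal F^\epsilon$. Otherwise, let $\psi(z)=f(z^*)+g^\top(z-z^*)$. Since $f$ is $1$-Lipschitz, so is $\psi$. Moreover, $\psi\le f=0$ on $\mathcal C$, and $\psi\ge f(z^*)>\epsilon/4$ on $\mathcal K$. □

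We refer to this call as *separating* $X\times Y$. A cut usually removes much more than its own box, and the procedure takes advantage of this.

### 3.2 The Procedure

**Construction 1.** *Let $\eta=\epsilon/(4n)$ and $r=m/(m+1)$. For $k\in[n]$, let*

$$h_k=1\big/\big\lceil\eta^{-r^{\,n+1-k}}\big\rceil,\qquad \delta_k=1\big/\big\lceil\eta^{-(1-r^{\,n+1-k})}\big\rceil .$$

*Then $h_k\delta_k\le\eta$. A flat of level $k\in\{0,\dots,n\}$ is a nonempty set*

$$\Phi=\{x\in[0,1]^n\mid x_{i_1}=\tau_1,\dots,x_{i_k}=\tau_k\},$$

*where $i_1,\dots,i_k$ are distinct and $\tau_j\in h_j\mathbb Z$ for $j\in[k]$.*

The flats of level $n$ are points, and the only flat of level $0$ is $[0,1]^n$. The procedure works downward from level $n$. We denote by $\mathcal L_k$ the set of all cuts stored by the end of stage $k$. For $k<n$, a point $(x,y)$ is *$k$-live* if

$$\psi(\varphi(x,y))>(n-k)\eta\qquad\text{for all }\psi\in\mathcal L_{k+1}.$$

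---

**Algorithm 1:** Adaptive construction of a disjunction

**Input:** $\mathcal K$ and $\epsilon$. If any separation yields a point of $\mathcal F^\epsilon$, return that point. Otherwise, store the cut.

1. *Stage $n$.* For each flat $\{\tau\}$ of level $n$, separate $\{\tau\}\times[0,1]^m$.
2. *Stage $k$, for $k=n-1,\dots,0$.* Divide $[0,1]^m$ into cubes of side $\delta_{k+1}$. For each such cube $Y$ and each flat $\Phi$ of level $k$ such that $\Phi\times Y$ contains a $k$-live point:
   - Choose a cube of the grid $h_{k+1}\mathbb Z^n$ that contains the $x$-part of one such point.
   - Enlarge this cube by $h_{k+1}$ on every side, and let $X$ be its intersection with $[0,1]^n$.
   - Separate $X\times Y$.
3. Return the halfspaces $\{z\mid\psi(z)\le\epsilon/4\}$, $\psi\in\mathcal L_0$.

---

Lemma 1 applies in Step 2 because $3h_{k+1}\delta_{k+1}\le3\eta\le\epsilon$. Only one box is separated for each pair $(\Phi,Y)$. The next lemma shows that this is enough.

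**Lemma 2.** *Suppose that Algorithm 1 completes stage $k$. For every $x$ on a flat of level $k$ and every $y\in[0,1]^m$, some $\psi\in\mathcal L_k$ satisfies $\psi(\varphi(x,y))\le(n-k)\eta$.*

*Proof.* For $k=n$, this follows from Step 1. Assume the statement for $k+1$, and consider a pair $(\Phi,Y)$ of stage $k$. Points that are not $k$-live satisfy the conclusion by definition. If $\Phi\times Y$ has $k$-live points, let $(x,y)$ be the one used to define $X$. We claim that every $k$-live $(x',y')\in\Phi\times Y$ satisfies

$$\|x'-x\|_\infty\le h_{k+1}. \tag{2}$$

This claim implies $(x',y')\in X\times Y$, so the new cut is nonpositive at $\varphi(x',y')$, and the lemma follows.

Suppose that (2) fails, and let $i$ be a coordinate at which the norm is attained. This coordinate is not fixed on $\Phi$. On the way from $x_i$ to $x_i'$, we meet a multiple of $h_{k+1}$ within distance $h_{k+1}$. Thus, there is $t\in[0,1]$ such that the point $(\bar x,\bar y)=(1-t)(x,y)+t(x',y')$ satisfies

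$$\bar x_i\in h_{k+1}\mathbb Z,\qquad t\|x'-x\|_\infty\le h_{k+1}.$$

In particular, $\bar x$ lies on a flat of level $k+1$. Now,

$$(1-t)\varphi(x,y)+t\varphi(x',y')-\varphi(\bar x,\bar y)=\big(0,\,0,\,t(1-t)(x'-x)(y'-y)^\top\big).$$

The right-hand side has norm at most $h_{k+1}\delta_{k+1}\le\eta$. Every $\psi\in\mathcal L_{k+1}$ is affine and $1$-Lipschitz, and both endpoints are $k$-live. Hence,

$$\psi(\varphi(\bar x,\bar y))>(n-k)\eta-\eta\qquad\text{for all }\psi\in\mathcal L_{k+1}.$$

This contradicts the statement for $k+1$. □

*Proof of Theorem 2.* Suppose that the algorithm reaches Step 3. By Lemma 2 with $k=0$, every point of $\mathcal M$ satisfies $\psi\le n\eta=\epsilon/4$ for some $\psi\in\mathcal L_0$. Thus, the returned halfspaces form a disjunction. By the definition of a cut, none of them meets $\mathcal K$.

It remains to count the calls. There are at most $n^k\prod_{j\le k}(1+1/h_j)$ flats of level $k$. With $\delta_{n+1}:=1$, stage $k$ makes at most $\delta_{k+1}^{-m}$ calls per flat. Hence, it makes at most $(3n)^n2^m\eta^{-E_k}$ calls, where

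$$E_k=\sum_{j=1}^k r^{\,n+1-j}+m(1-r^{\,n-k})=m(r^{\,n-k}-r^n)+m(1-r^{\,n-k})=\bar\theta(n,m).$$

Summing over the $n+1$ stages gives $\bar N$. □

### 3.3 Consequences

Theorem 2 yields the inclusions studied by Rahimian and Mehrotra (2021) after a single round of cuts.

**Corollary 1.** *Let $\mathcal P$ be the intersection of the sets $\operatorname{conv}\big(\bigcup_k(\mathcal K\cap\mathcal D_k)\big)$ over all disjunctions $\{\mathcal D_k\}$ that consist of at most $\bar N$ halfspaces. Then*

$$\operatorname{conv}(\mathcal F)\subseteq\mathcal P\subseteq\operatorname{conv}(\mathcal F^\epsilon).$$

*Proof.* The first inclusion holds because every disjunction covers $\mathcal M$. Let $\hat z\in\mathcal K\setminus\operatorname{conv}(\mathcal F^\epsilon)$. By compactness, there is an inequality $c^\top z<c_0$ that holds on $\mathcal F^\epsilon$ and fails at $\hat z$. Theorem 2 gives a disjunction that refutes $\mathcal K\cap\{c^\top z\ge c_0\}$. The inequality holds on each $\mathcal K\cap\mathcal D_k$, so $\hat z\notin\mathcal P$. □

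**Remark 1.** Consider maximizing a linear function with values in $[0,1]$ on $\mathcal K$. Bisection on the objective value uses $O(\epsilon^{-\bar\theta}\log(2/\epsilon))$ calls. It shows that $\mathcal F=\emptyset$, or finds a point of $\mathcal F^\epsilon$ whose value is at least the optimum over $\mathcal F$ minus $\epsilon$. □

**Remark 2.** Algorithm 1 has the form of a Benders decomposition (Geoffrion, 1972). The search for live points is the master problem, and it does not access $\mathcal K$. It involves quadratic inequalities in only $n+m$ variables. For rational data, it therefore takes time polynomial in the number and encoding length of the cuts (Renegar, 1992). The degree of this polynomial depends on $n$ and $m$, and we do not claim that the total running time improves on that of the grid. □

## 4 Lower Bounds

### 4.1 Hidden Families

We say that $\mathcal K$ *hides* a family $\{z_a\}_{a\in\mathcal A}$ of at least two points of $\mathcal M$ if $(z_a+z_b)/2\in\mathcal K$ for all $a\ne b$.

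**Lemma 3.** *Suppose that an $\epsilon$-infeasible set $\mathcal K$ hides a family of $T$ points. Then every disjunction that refutes $\mathcal K$ has at least $T$ terms. Moreover, every deterministic algorithm needs at least $T$ oracle calls in the worst case.*

*Proof.* A term that contains two members of the family also contains their midpoint, and hence meets $\mathcal K$. This proves the first statement.

For the second, let $\mathcal K_a=\operatorname{conv}(\mathcal K\cup\{z_a\})$, which has the feasible point $z_a$. An answer $(z^*,g)$ for $\mathcal K$ is also an answer for $\mathcal K_a$, unless $g^\top(z_a-z^*)<0$. The latter holds for at most one $a$, because all midpoints lie in $\mathcal K$. After fewer than $T$ calls on $\mathcal K$, some $\mathcal K_a$ is consistent with every answer. The algorithm must report $\mathcal F=\emptyset$ on $\mathcal K$, so it errs on $\mathcal K_a$. □

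**Remark 3.** Consider a spatial branch-and-bound tree whose leaves cover the box of $(x,y)$. Suppose that each leaf, with region $R$, is fathomed because $\mathcal K$ misses some convex set containing $\varphi(R)$. These convex sets form a disjunction that refutes $\mathcal K$. Thus, Lemma 3 bounds the number of leaves for every branching rule, even when the exact convex hull of $\varphi(R)$ is used. □

### 4.2 A Spiral Construction

We first show that one additional $y$-variable already raises the exponent above $n/2$.

**Theorem 3.** *Let $\gamma=\log(1.02)/\log(500)$ and $\kappa_0=\frac1{2-\gamma}-\frac12>0$. For all $n\le m$ and all sufficiently small $\epsilon$, some $\epsilon$-infeasible polytope hides a family of $\Omega\big(\epsilon^{-n/2-\kappa_0\min\{n,m-n\}}\big)$ points.*

The proof needs two auxiliary results. For $\alpha>0$, an *$\alpha$-curve in $\mathbb R^d$* is a pair of bounded maps $y,\lambda:[0,1]\to\mathbb R^d$ such that, for some $c>0$,

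$$(t-s)\,\lambda(s)^\top\big(y(t)-y(s)\big)\ge c\,|t-s|^\alpha\qquad\text{for all }s,t\in[0,1]. \tag{3}$$

For example, $y(t)=t$ and $\lambda(s)=1$ form a $2$-curve in $\mathbb R$.

**Lemma 4.** *Suppose that there is an $\alpha_i$-curve in $\mathbb R^{d_i}$ for each $i\in[n]$, and that $\sum_id_i\le m$. For all sufficiently small $\epsilon$, some $\epsilon$-infeasible polytope hides a family of $\Omega(\epsilon^{-\sum_i1/\alpha_i})$ points.*

*Proof.* After scaling and translation, each curve $y^i$ lies in $[0,1]^{d_i}$, each $\|\lambda^i(s)\|_1$ is at most $1$, and (3) holds with a common constant $c$. Let $\Delta_i=(5n\epsilon/c)^{1/\alpha_i}$ and $G_i=\Delta_i\mathbb Z\cap[0,1]$. For $t\in G:=\prod_iG_i$, define

$$z_t=\varphi\big(t,\ (y^1(t_1),\dots,y^n(t_n),0)\big).$$

Let $\mathcal K$ be the convex hull of the midpoints of distinct members of this family. The family has the required size and is hidden by $\mathcal K$.

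A point $(x,y,W)\in\mathcal K$ is the mean of $z_t$ under a distribution on $G$ in which no element has probability above $1/2$. Let $s_i$ be a point of $G_i$ nearest to $x_i=\mathbb E\,t_i$. Since $\Pr(t\ne s)\ge1/2$, some $i$ satisfies $\Pr(t_i\ne s_i)\ge1/(2n)$. When $t_i\ne s_i$, we have $(t_i-x_i)/(t_i-s_i)\ge1/2$. Thus, by (3),

$$\mathbb E\Big[(t_i-x_i)\,\lambda^i(s_i)^\top\big(y^i(t_i)-y^i(s_i)\big)\Big]\ \ge\ \frac1{2n}\cdot\frac c2\,\Delta_i^{\alpha_i}\ >\ \epsilon .$$

The left-hand side is the inner product of $\lambda^i(s_i)$ with the $i$th block of row $i$ of $W-xy^\top$. Hence, $\|W-xy^\top\|_\infty>\epsilon$. □

**Lemma 5.** *There is a $(2-\gamma)$-curve in $\mathbb R^2$.*

*Proof.* Let $v=1.02$, $b=500$, and $r_k=\big(0.02\,(v/b)^k\big)^{1/2}$ for $k\ge0$. For complex numbers, write $[\zeta,\zeta']=\operatorname{Im}(\bar\zeta\zeta')$. Define

$$\zeta_k(t)=r_ke^{\mathrm i b^kt},\qquad \zeta=\sum_{k\ge0}\zeta_k=p+\mathrm iq,\qquad H(t)=t-\sum_{k<l}[\zeta_k(t),\zeta_l(t)].$$

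These series converge absolutely and uniformly. Let

$$y(t)=\big(H(t)-p(t)q(t),\ q(t)\big),\qquad\lambda(s)=\big(1,\ 2p(s)\big).$$

Write $\Delta$ for the value at $t$ minus the value at $s$, and let $\tau=t-s$. Direct expansion gives $\lambda(s)^\top\Delta y=V-\Delta p\,\Delta q$, where

$$V:=\Delta H+[\zeta(s),\zeta(t)]=\tau+\sum_kr_k^2\sin(b^k\tau)-\sum_{k<l}\big[\Delta\zeta_k,\ \zeta_l(s)+\zeta_l(t)\big]. \tag{4}$$

Exchanging $s$ and $t$ changes the sign of $V$. It therefore suffices to prove that $V-|\Delta p\,\Delta q|\ge\frac12\tau^{1-\gamma}$ for $0<\tau\le1$.

Choose $J\ge1$ with $b^{-J}\le\tau\le b^{1-J}$, and put $U=v^J\tau$. Since $v=b^\gamma$, we have $U\ge\tau^{1-\gamma}$. Summing geometric series gives

$$\tau+\sum_{k<J}r_k^2b^k\tau=U,\qquad\sum_{k\ge J}r_k^2\le0.03\,U. \tag{5}$$

We now bound three quantities.

First, $\sin u\ge0.84u$ on $[0,1]$, and $b^k\tau\le1$ for $k<J$. By (5), the first two summands of (4) add up to at least $0.81U$.

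Second, $|\Delta\zeta_k|\le r_k\min\{b^k\tau,2\}$. Also, $\sum_{l>k}r_l\le r_k/20$, because $\sqrt{v/b}<1/21$. By (5), the last sum in (4) has absolute value at most

$$\frac1{10}\sum_kr_k^2\min\{b^k\tau,2\}\le0.11\,U.$$

Third, both $r_{J-1}b^{J-1}\tau$ and $r_J$ are at most $\sqrt{0.02U}$. The terms $r_kb^k$ for $k<J$, and the terms $r_k$ for $k\ge J$, decrease away from these two indices with ratio below $1/21$. Hence,

$$|\Delta\zeta|\le\sum_{k<J}r_kb^k\tau+2\sum_{k\ge J}r_k\le3.15\sqrt{0.02\,U},$$

and so $|\Delta p\,\Delta q|\le|\Delta\zeta|^2/2\le0.1\,U$.

Together, these bounds give $V-|\Delta p\,\Delta q|\ge0.6\,U$. □

*Proof of Theorem 3.* Apply Lemma 4, using the curve of Lemma 5 for $\min\{n,m-n\}$ indices and the curve $y(t)=t$ for the others. □

### 4.3 A Digit Construction

When $m/n$ is large, each $x$-variable can store almost $\log_2(1/\epsilon)$ bits. The resulting instances also have short descriptions.

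**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Fix integers $n,\ell\ge1$ and $m\ge C_0n\ell^3$. For all sufficiently small $\epsilon$, some $\epsilon$-infeasible polytope hides a family of*

$$\Omega\big(\epsilon^{-n\ell/(\ell+18)}\big)$$

*points. This polytope is the projection of a rational polytope whose encoding length is polynomial in $\log(1/\epsilon)$.*

Part 3 of Theorem 1 follows by taking $\ell=\lfloor(m/(C_0n))^{1/3}\rfloor$. If this number is zero, part 3 is trivial for sufficiently large $C$.

Let $B=2^\ell$. We call the elements of $\{0,\dots,B-1\}$ *digits*. The first auxiliary result is known, and we include its proof for completeness.

**Lemma 6.** *There are rational vectors $p_u,q_u\in\mathbb R^d$, indexed by the digits, such that $d$ is at most an absolute constant times $\ell^3$ and*

$$|p_u^\top q_v-\operatorname{sgn}(v-u)|\le0.01\qquad\text{for all digits }u,v.$$

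*Proof.* Write digits in binary, most significant bit first, and let $u_{<k}$ be the string of the first $k-1$ bits of $u$. Take orthonormal vectors $e_\omega,e'_\omega$, indexed by the binary strings $\omega$ of length less than $\ell$. Set

$$P_u=\sum_{k=1}^\ell\big(e_{u_{<k}}-u_ke'_{u_{<k}}\big),\qquad Q_v=\sum_{k=1}^\ell\big(v_ke_{v_{<k}}+e'_{v_{<k}}\big).$$

Then $P_u^\top Q_v=\sum_k\mathbf 1\{u_{<k}=v_{<k}\}(v_k-u_k)=\operatorname{sgn}(v-u)$. All these vectors have squared Euclidean norm at most $2\ell$.

By Johnson and Lindenstrauss (1984), the squared norms of any $T$ vectors are preserved within a factor $1\pm\xi$ by some linear map into dimension $O(\xi^{-2}\log T)$, with an absolute constant. Apply this to the $2\cdot4^\ell$ vectors $P_u\pm Q_v$, with $\xi=1/(400\ell)$. By polarization, each inner product changes by at most $2\ell\xi=0.005$. A small perturbation makes the images rational. □

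**Construction 2.** *Let $\sigma(u,v)=p_u^\top q_v$, $\rho=0.01$, and $\beta=20B$. For a string $a=(a_1,\dots,a_L)$ of digits, define*

$$x(a)=\sum_j\beta^{-j}a_j\in[0,1],\qquad \chi(a)=\Big(\sum_j\rho^jq_{a_j},\ \sum_{j<l}\rho^{j+l}\sigma(a_j,a_l)\Big)\in\mathbb R^{d+1}.$$

*Let $R$ be a rational bound on $\|\chi(a)\|_\infty$ that does not depend on $a$ or $L$. Put $y(a)=(\chi(a)+R\mathbf 1)/(2R)\in[0,1]^{d+1}$, and let $\Gamma=2R(1+\max_u\|p_u\|_1)$.*

To keep the description short, we use local distributions in the manner of Sherali and Adams (1990). A *local system* assigns to each set of at most three positions a probability distribution on the digits at those positions. The distributions must agree on common positions. The local systems form a polytope with $O(L^3)$ variables and constraints, for fixed $\ell$.

If $f(a)$ is a sum of functions of at most three positions each, let $\tilde{\mathbb E}f$ be the sum of their expectations. This value does not depend on the decomposition, as one sees by expanding $f$ in products of the indicators $\mathbf 1\{a_j=u\}$, $u\neq0$. Write $\widetilde{\operatorname{Cov}}(f,f')=\tilde{\mathbb E}[ff']-\tilde{\mathbb E}f\,\tilde{\mathbb E}f'$ whenever the three terms are defined. Each local system determines

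$$x=\tilde{\mathbb E}\,x(a),\qquad y=\tilde{\mathbb E}\,y(a),\qquad w=\tilde{\mathbb E}[x(a)y(a)], \tag{6}$$

and these are linear functions of the system. The next lemma shows that the equations $w=xy$ force the system to concentrate on one string.

**Lemma 7.** *Consider a local system, and let the digit $c_j$ be a median of $a_j$ for each $j\in[L]$. Then*

$$\sum_{j=1}^L\Pr(a_j\ne c_j)\le4\Gamma\,2^{(\ell+18)L}\,\|w-xy\|_\infty .$$

*Proof.* Let $\Delta_j=a_j-c_j$, $\pi_j=\Pr(\Delta_j\ne0)$, and $S_j=\tilde{\mathbb E}|\Delta_j|$. Note that $\pi_j\le S_j\le B$. Define

$$\nu=\Big(\sum_j\rho^jp_{c_j},\,-1\Big),\qquad\Lambda(a)=\nu^\top\big(\chi(a)-\chi(c)\big).$$

By (6),

$$\widetilde{\operatorname{Cov}}\big(x(a),\Lambda(a)\big)=2R\,\nu^\top(w-xy)\le\Gamma\|w-xy\|_\infty. \tag{7}$$

Expand $\Lambda$, and group its terms by the smaller of their two positions. This gives $\Lambda=\sum_j\rho^{2j}f_j$, where

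$$f_j=\sigma(c_j,a_j)-\sigma(c_j,c_j)+\sum_{l>j}\rho^{\,l-j}\big[\sigma(c_j,a_l)-\sigma(a_j,a_l)+\sigma(c_l,a_j)-\sigma(c_l,c_j)\big].$$

Both the leading difference and each bracket vanish when $a_j=c_j$. By Lemma 6, we can therefore write $f_j=\operatorname{sgn}\Delta_j+\sum_{l\ge j}e_{jl}$. Here, $e_{jl}$ depends only on $(a_j,a_l)$ and satisfies $|e_{jl}|\le\kappa_{jl}\mathbf 1\{\Delta_j\ne0\}$, with

$$\sum_{l\ge j}\kappa_{jl}\le0.02+\frac{4.04\,\rho}{1-\rho}<\frac1{16}.$$

Each product $\Delta_ie_{jl}$ involves at most three positions. Hence, pointwise bounds on these products remain valid under $\tilde{\mathbb E}$.

We first consider the diagonal terms. Since $c_j$ is a median, $|\tilde{\mathbb E}\operatorname{sgn}\Delta_j|\le1/2$, and so $|\tilde{\mathbb E}f_j|\le9/16$. Also, $\tilde{\mathbb E}[\Delta_jf_j]\ge\frac{15}{16}S_j$. Thus,

$$\widetilde{\operatorname{Cov}}(\Delta_j,f_j)\ge\tfrac38S_j .$$

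For $i\ne j$, we have $|\tilde{\mathbb E}[\Delta_if_j]|\le\frac{17}{16}\tilde{\mathbb E}\big[|\Delta_i|\mathbf 1\{\Delta_j\neq0\}\big]$ and $|\tilde{\mathbb E}\Delta_i\,\tilde{\mathbb E}f_j|\le\frac{17}{16}S_i\pi_j$. Thus,

$$\big|\widetilde{\operatorname{Cov}}(\Delta_i,f_j)\big|\le\tfrac{17}8\min\{S_i,\ BS_j\}.$$

We use the first bound in this minimum when $i<j$, and the second when $i>j$. With $\omega=\rho^2/\beta$, we obtain

$$\begin{aligned}\widetilde{\operatorname{Cov}}\big(x(a),\Lambda(a)\big)&=\sum_{i,j}\beta^{-i}\rho^{2j}\,\widetilde{\operatorname{Cov}}(\Delta_i,f_j)\\&\ge\Big[\frac38-\frac{17}8\Big(\frac{\rho^2}{1-\rho^2}+\frac B{\beta-1}\Big)\Big]\sum_j\omega^jS_j\ \ge\ \frac14\,\omega^L\sum_j\pi_j .\end{aligned}$$

Since $1/\omega=2\cdot10^5B\le2^{\ell+18}$, the result follows from (7). □

*Proof of Theorem 4.* Choose $C_0$ so that $d+1\le C_0\ell^3$ in Lemma 6. Take $n$ local systems on strings $a^1,\dots,a^n$ of length $L$. Use (6) to tie system $i$ to $x_i$, to the $i$th block of $d+1$ coordinates of $y$, and to the corresponding entries in row $i$ of $W$. Add the bounds $z\in[0,1]^D$, and call the resulting linear system $\mathcal S_L$. Let

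$$\epsilon_L=\frac{2^{-(\ell+18)L}}{16\,n\,\Gamma}.$$

By Lemma 7, every solution of $\mathcal S_L$ satisfies

$$\sum_{i,j}\Pr(a^i_j\ne c^i_j)\le\frac{\|W-xy^\top\|_\infty}{4\,\epsilon_L}, \tag{8}$$

where the $c^i_j$ are medians. Now add variables $t_{ij}\in[0,1]$ and the constraints

$$t_{ij}\ge\Pr(a^i_j=u)\quad\text{for all }i,j,u,\qquad\sum_{i,j}t_{ij}\le nL-\tfrac12. \tag{9}$$

Let $\mathcal K$ be the projection of this polytope onto the $z$-space. Constraints (9) force the left-hand side of (8) to be at least $1/2$. Hence, $\mathcal K$ is $\epsilon_L$-infeasible.

For each tuple $a=(a^1,\dots,a^n)$ of strings, define

$$z_a=\varphi\big((x(a^1),\dots,x(a^n)),\ (y(a^1),\dots,y(a^n),0)\big).$$

For two distinct tuples, the uniform distribution on the pair gives local systems that satisfy $\mathcal S_L$ at the midpoint of the corresponding points. It also satisfies (9), with $t_{ij}=1/2$ where the tuples differ and $t_{ij}=1$ elsewhere. Thus, $\mathcal K$ hides $2^{n\ell L}$ points.

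Given $\epsilon$, take the largest $L$ with $\epsilon_L\ge\epsilon$. Then $2^{n\ell L}=\Omega(\epsilon^{-n\ell/(\ell+18)})$. For fixed $n$, $m$, and $\ell$, the formulation has $O(L^3)$ variables and constraints, and its coefficients have $O(L)$ bits. □

The same construction limits algorithms that see the whole formulation. The Strong Exponential Time Hypothesis (SETH), which originates in Impagliazzo and Paturi (2001), asserts the following. For every $\delta>0$, there is a $k$ such that $k$-SAT on $V$ variables cannot be solved in time $2^{(1-\delta)V}\operatorname{poly}(V)$.

**Corollary 2.** *Assume SETH. Fix $n,\ell\ge1$, $m\ge C_0n\ell^3$, and $0\le\vartheta<n\ell/(\ell+18)$. Suppose that $\mathcal K$ is given as the projection of a rational polytope of encoding length $\Sigma$. No algorithm distinguishes $\mathcal F\ne\emptyset$ from $\mathcal F^\epsilon=\emptyset$ in time $\epsilon^{-\vartheta}\Sigma^{O(1)}$.*

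*Proof.* Given a $k$-CNF formula on $V$ variables, let $L=\lceil V/(n\ell)\rceil$, and store the variables in the bits of the $nL$ digits. Add one linear inequality to $\mathcal S_L$ for each clause, stating that the probabilities of its literals sum to at least $1$. Let $\mathcal K$ be the projection. We may assume that $\mathcal K$ is nonempty, since this can be checked by linear programming and emptiness implies that the formula is unsatisfiable.

A satisfying assignment gives a point $z_a\in\mathcal F$. Conversely, let $\epsilon=\epsilon_L/k$, and suppose that $\mathcal F^\epsilon\neq\emptyset$. By (8), every literal that is false under the medians has probability at most $1/(4k)$. Hence, the medians satisfy every clause.

An algorithm as in the statement would therefore solve $k$-SAT in time $2^{\vartheta(\ell+18)V/(n\ell)}\operatorname{poly}(V)$ for every fixed $k$. The coefficient of $V$ is less than $1$ and does not depend on $k$, which contradicts SETH. □

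The grid solves this problem in time $\epsilon^{-n}\Sigma^{O(1)}$. Under SETH, no smaller exponent is possible for a given $n$ and all $m$.

## 5 Discussions and Future Research

We bounded the number of disjunctive terms, and the number of convex programs, needed to handle a bilinear set to accuracy $\epsilon$. The exponent is always below that of a grid on the smaller block. It is strictly above half of that exponent whenever the blocks differ in size, and its ratio to the grid exponent tends to one exactly when the blocks become unbalanced.

Our bounds determine $\theta(n,m)$ exactly only for $n=m=1$. The most natural open case is $n=m$, where we do not know whether $\theta(n,n)=n/2$. For $m\gg n$, the relative saving lies between the orders $n/m$ and $(n/m)^{1/3}$. A smaller dimension in Lemma 6 would narrow this range.

Two questions concern the procedure itself. The terms produced by Algorithm 1 are halfspaces in the lifted space, and we do not know whether a tree that branches only on linear functions of $(x,y)$ can attain the exponent $\bar\theta$. We also do not know whether the search for live points can be organized so that the total running time has this exponent.
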